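\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NPBPP}{\mathrm{NP}\not\subseteq\mathrm{BPP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Gaussian Pandora's Box:\\ The Approximation Threshold of Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

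\begin{document}
\maketitle

\begin{abstract}
A search under a shared Gaussian surrogate has a Bayes-optimal policy, which acquisition rules
are meant to approximate. We determine how well this can be done in polynomial time. For $n$
candidates with a centered Gaussian prior and a budget of $n^\beta$ evaluations, the best
approximation ratio is $\sqrt\beta$. This ratio needs no adaptivity: for every covariance,
evaluating the maximizers of $k$ independent prior samples, together with one candidate of
largest variance, collects a fraction $(1-o(1))\sqrt{\ln k/\ln n}$ of the expected maximum.
No efficient policy has a better ratio, even with any constant multiple of the budget. For two
fidelities with a bounded cost ratio, we prove this assuming only $\NPBPP$. For a single
fidelity, that assumption rules out a constant ratio. Adding the Small-Set Expansion Hypothesis
gives the exact threshold there too, also with observation noise and with squared-exponential
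or Mat\'ern kernels. The same threshold governs reward minus cost, and it is hard to decide
whether stopping is optimal or forfeits almost all of the attainable value.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A searcher who pays for information has to choose what to inspect and when to quit. With
independent candidates, reservation values settle both choices \citep{weitzman1979}.
\citet{vu2026} give an explicit recursion for these values when each candidate is inspected
along a ladder of fidelities, and \citet{xie2024} use the one-stage values as an acquisition
function for Bayesian optimization.

Bayesian optimization, however, relies on dependence: an evaluation should say something about
candidates that were not evaluated. \citet{vu2026} show that no rule built from the separate
laws of the candidates is then always optimal. They also bound the regret of the recomputed
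index, under conditions that they leave unverified for Gaussian processes. The underlying
question concerns every acquisition rule. How close can a tractable policy come to the
Bayes-optimal one under a Gaussian prior?

The optimal policy is commonly called intractable because its Bellman recursion is large. That
does not exclude a good approximation, and Gaussian priors have much useful structure.
Posteriors are explicit, posterior covariances do not depend on the observed values, and the
expected maximum can be estimated by sampling.

We answer the question for centered priors on a finite pool. Let $f_1,\dots,f_n$ be the values
of the candidates and let $M=\E\max\{0,f_1,\dots,f_n\}$. A design of $k$ evaluations, all
chosen before any is observed, has value at least
\[
 (1-o(1))\sqrt{\frac{\ln k}{\ln n}}\;M
\]
as $k\to\infty$ (Theorem~\ref{thm:design}). For $k=n^\beta$ this is a $\sqrt\beta$-approximation
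to the optimal adaptive policy. Our main results show that the constant $\sqrt\beta$ cannot be
improved (Theorems~\ref{thm:two} and~\ref{thm:one}). It is hard to distinguish priors on which
a two-round policy essentially finds the global maximum, about $\sqrt{2\ln n}$, from priors on
which no policy does appreciably better than the $\sqrt{2\ln k}$ of random search. In the worst
case, therefore, no polynomial-time index, lookahead or learned acquisition rule has a better
ratio than a design that ignores the data.

The lower bounds share one argument. A policy can beat random search only by explaining a
noticeable part of the variance of many candidates at once (Lemma~\ref{lem:list}). This
reduces a bound on all adaptive policies to a geometric property of the prior, and we construct
priors for which that property encodes a hard problem.

\subsection{Contributions}
We prove (i) a sharp guarantee for a nonadaptive design under every centered Gaussian prior;
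(ii) matching NP-hardness, under randomized reductions, for two-stage ladders with a bounded
cost ratio; (iii) for ordinary unit-cost evaluations, NP-hardness of every constant ratio, and
matching hardness under the Small-Set Expansion Hypothesis; and (iv) the corresponding results
for reward minus cost and for the stopping decision.

\subsection{Related work}
\label{sec:related}

The closest negative results concern other priors or other objectives. \citet{jiang2017} rule
out a constant ratio for active search, with binary labels and oracle access to posterior
probabilities, and \citet{nguyen2021} extend this to multiple fidelities. Hardness is also
known for general adaptive stochastic maximization \citep{golovin2011} and for Pandora's box
with discrete correlated scenarios \citep{chawla2020}. For Gaussian laws, maximum-entropy design
is NP-hard \citep{ko1995}. \citet{astudillo2021} show that expected improvement, with or
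without division by cost, can be arbitrarily far from optimal. We know of no earlier
inapproximability theorem for the Bayes-optimal policy under an explicitly given Gaussian prior.

Our design is the rule of \citet{thompson1933} with the prior never updated. Up to a constant
factor, the guarantee of Theorem~\ref{thm:design} can also be obtained from Sudakov's
inequality; the leading constant is what we need. Our proof combines random covering in the
style of \citet{wyner1975} with the link between hypercontractivity and information due to
\citet{ahlswede1976}. \citet{de2024} and \citet{nadimpalli2026} approximate a Gaussian supremum
by a few variables with added shifts. A searcher cannot collect such shifts, so those results
address a different problem.

The two-fidelity reduction draws on linear secret sharing \citep{karchmer1993} and on the
hardness of sparse linear systems \citep{arora1997,foster2015}. The one-fidelity reduction
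starts from a theorem of \citet{rst2012}. Small-set expansion was used before for robust
subspace recovery \citep{hardt2013} and for bicliques \citep{manurangsi2017}, and we amplify
by randomized products as in \citet{berman1992}. Lemma~\ref{lem:greedy} is a greedy form of
the column-sampling bound of \citet{frieze2004}.

\paragraph{Organization.}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} proves the guarantee and
states the lower bounds. Section~\ref{sec:limits} bounds the value of adaptive search, and
Sections~\ref{sec:two} and~\ref{sec:one} give the reductions. Section~\ref{sec:stop} treats
costs and stopping. Two supporting lemmas are proved in the appendices.

\section{The Gaussian Staged Pandora's Box}
\label{sec:model}

\paragraph{Arms, ladders and readings.}
We use the staged protocol of \citet{vu2026}. Each arm has a finite ladder of stages. An advance
pays for the next stage of one arm and reveals a reading. Some stages are \emph{collectable};
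their readings are $f_1,\dots,f_n$. The incumbent is the largest of an initial value $q_0$ and
the collectable readings seen so far. Until Section~\ref{sec:stop}, $q_0=0$. An instance is
\emph{single-fidelity} if every ladder is one collectable stage of cost one. This is ordinary
Bayesian optimization on a finite pool.

\begin{assumption}[Standing assumptions]\label{assm}
All readings are jointly centered Gaussian, with a rational covariance matrix given in the
input. Stage costs are fixed and positive. Every collectable reading can be reached along its
ladder at total cost at most one.
\end{assumption}

\paragraph{Values.}
Let $V^\star(k)$ be the supremum of the expected final incumbent over adaptive policies that
never spend more than $k$. Put
\[
 M=\E\max\{0,f_1,\dots,f_n\},\qquad \sigma^2=\max_i\Var f_i,\qquad s_n=\sqrt{2\ln n}.
\]
Clearly $V^\star(k)\le M$, and equality means zero simple regret.

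\paragraph{Efficient policies and reductions.}
An \emph{efficient} policy is a randomized polynomial-time algorithm that receives the instance
and the budget, and sees polynomially many bits of each reading it buys. It has
\emph{ratio $\alpha$ at exponent $\beta$} if its value is at least $\alpha V^\star(k)$ whenever
$k\ge n^\beta$ and $n$ is large enough. A \emph{reduction} is a randomized polynomial-time map
on Boolean formulas whose stated properties hold with probability $1-o(1)$. The cases
\textsc{yes} and \textsc{no} refer to satisfiable and unsatisfiable formulas. Parameters called
fixed are rational constants. Implied constants may depend on them, and formulas are taken
sufficiently long.

\paragraph{Explained covariance.}
A \emph{contraction} is a symmetric matrix $A$ with $0\preceq A\preceq\Id$. Let $g$ be a
standard Gaussian vector, jointly Gaussian with the readings. For a set $I$ of readings put
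\[
 A_I=\Id-\Cov(g\mid I).
\]
This is a contraction, and $x^\top A_Ix$ is the part of the variance of $\ip xg$ that $I$
explains. One more reading adds a positive semidefinite matrix of rank at most one, so it raises
$\tr A_I$ by at most one. A policy's choices are functions of earlier readings and an
independent seed. The posterior after an adaptive run is therefore the usual Gaussian
conditional law given the set actually read.

\section{Main Results}
\label{sec:main}

\subsection{A nonadaptive design}

The \emph{prior-sampling design} of size $k$ draws $k-1$ independent samples of
$(f_1,\dots,f_n)$ from the prior and records a maximizing index of each, with a fixed tie rule.
It adds an index of largest variance and buys these at most $k$ collectable readings.

\begin{theorem}[Value of prior sampling]\label{thm:design}
There is an absolute constant $C$ such that, under Assumption~\ref{assm} and for every integer
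$4\le k\le n$, the prior-sampling design has value at least
\[
 \Bigl(1-C\sqrt{\tfrac{\ln\ln k}{\ln k}}\Bigr)\sqrt{\frac{\ln k}{\ln n}}\;M.
\]
\end{theorem}
\begin{proof}
We compare the design with the maximizer of a noisy copy of the true values. Write
$f_i=\ip{x_i}g$ with $g$ standard Gaussian, and set
\[
 m=k-1,\quad t=\sqrt{\ln\ln m},\quad a=\sqrt{\ln m}-t,\quad
 \rho=\frac a{\sqrt{\ln n}},\quad u=a^2+2at.
\]
Write $g=\rho g'+\sqrt{1-\rho^2}\,g''$ with $g',g''$ independent standard Gaussian vectors.
Let $J$ maximize $\ip{x_i}{g'}$ and let $W$ be that maximum. Put $\mu_i=\Prob(J=i)$,
$p_i=\Prob(J=i\mid g)$ and $\Lambda=p_J/\mu_J$. The design draws $m$ indices from $\mu$,
independently of each other and of $g$.

\emph{1. The index $J$ is valuable.}
We have $f_J=\rho W+N$, where given $g'$ the variable $N$ is centered with variance at most
$\sigma^2$. Jensen's inequality gives $\E f_J^+\ge\rho M$. The Gaussian Poincar\'e inequality
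gives $\Var W^+\le\sigma^2$, and hence $\|f_J^+\|_2\le\rho M+2\sigma$.

\emph{2. Its likelihood ratio is small.}
Gaussian hypercontractivity \citep{nelson1973} states that
$\|\E[\phi(g')\mid g]\|_{1+r}\le\|\phi(g')\|_{1+\rho^2r}$ for $r\ge0$. Take $r=t/a$, so that
$\rho r\le1$, and apply this to the indicators of $\{J=i\}$. Summing over $\mu_i>0$,
\[
 \E\Lambda^r=\sum_i\mu_i^{-r}\,\E p_i^{1+r}\le\sum_i\mu_i^{w}\le n^{1-w},
 \qquad w=\frac{1-\rho^2r^2}{1+\rho^2r}\in[0,1].
\]
Since $1-w\le\rho^2r(1+r)$, we get $\E\Lambda^r\le e^{at+t^2}$. As $ru=at+2t^2$, Markov's
inequality yields $\Prob(\Lambda>e^u)\le e^{-t^2}=1/\ln m$.

\emph{3. The design does almost as well as $J$.}
For $y>0$ let $z=\Prob(f_J>y,\ \Lambda\le e^u\mid g)$. Then $\mu\{i:f_i>y\}\ge e^{-u}z$.
Because $me^{-u}=\ln m$, the conditional probability that the design contains a value above
$y$ is at least $1-e^{-z\ln m}\ge(1-1/m)z$, by concavity on $[0,1]$. Integrate over $y$ and $g$
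and apply Cauchy--Schwarz. The value $V$ of the design satisfies
\[
 V\ge\Bigl(1-\frac1m\Bigr)\E\bigl[f_J^+\mathbf 1\{\Lambda\le e^u\}\bigr]
 \ge\Bigl(1-\frac1m\Bigr)\Bigl(\rho M-\frac{\rho M+2\sigma}{\sqrt{\ln m}}\Bigr).
\]
The index of largest variance gives $\sigma\le\sqrt{2\pi}\,V$. Substituting this and
rearranging gives $V\ge(1-O(1/\sqrt{\ln m}))\rho M$, which implies the claim.
\end{proof}

Steps 2 and 3 use only that $J$ is a function of $g'$, and Step 1 tolerates an approximate
maximizer. Sampling to polynomially many bits therefore changes the bound negligibly, so the
design is an efficient policy.

\subsection{Matching lower bounds}

In the next two theorems fix $\beta,\eps\in(0,1)$ and a budget multiplier $P\ge1$. The
reductions produce instances whose collectable readings have unit variance and pairwise
correlations $o(1)$, together with a budget $k$ such that
\begin{equation}\label{eq:scale}
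 n^\beta s_n\le k=n^{\beta+o(1)},\qquad M=(1+o(1))s_n.
\end{equation}

\begin{theorem}[Two fidelities]\label{thm:two}
There is a constant $c\in(0,1/2)$ and a reduction to instances in which every ladder has a
noncollectable stage of cost $c$ followed by a collectable stage of cost $1-c$, such that
\[
 \textsc{yes}:\ V^\star(k)=M,\qquad\qquad
 \textsc{no}:\ V^\star(Pk)\le(\sqrt\beta+\eps)s_n.
\]
\end{theorem}

The \emph{expansion} of a vertex set is the probability that one step of the stationary random
walk leaves the set, given that it starts there. The Small-Set Expansion Hypothesis (SSEH) of
\citet{rs2010} asserts that for every $\eta>0$ there is $\delta>0$ for which the following two
kinds of regular graphs are NP-hard to distinguish: those with a set of density $\delta$ and
expansion at most $\eta$, and those in which all sets of density $\delta$ have expansion at
least $1-\eta$.

\begin{theorem}[One fidelity]\label{thm:one}
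Assuming SSEH, there is a reduction to single-fidelity instances such that
\[
 \textsc{yes}:\ V^\star(k)\ge(1-\eps)s_n,\qquad\qquad
 \textsc{no}:\ V^\star(Pk)\le(\sqrt\beta+\eps)s_n.
\]
The \textsc{no} bound remains valid if the policy chooses its $Pk$ readings from any finite
centered jointly Gaussian extension of the prior, and is then paid $f_i^+$ for an index $i$ of
its choice.
\end{theorem}

The last sentence covers gradients and Gaussian low-fidelity models of every kind, provided that
their costs are bounded below by a fixed constant. Without SSEH we obtain a weaker exponent.

\begin{theorem}[One fidelity without SSEH]\label{thm:np}
There is an absolute constant $C$ such that, if $\NPBPP$, then for every fixed $\beta\in(0,1)$
no efficient policy has ratio $C\beta^{1/6}$ at exponent $\beta$ on single-fidelity instances.
In particular, no constant ratio holds for all budgets.
\end{theorem}

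\begin{corollary}[The threshold]\label{cor:threshold}
Suppose $\NPBPP$. The supremum of the ratios of efficient policies at exponent $\beta$ is
$\sqrt\beta$. Under SSEH this also holds within single-fidelity instances. Both statements
persist if the efficient policy may spend a constant multiple of the budget.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:design} and $V^\star\le M$ give every ratio below $\sqrt\beta$. Suppose a
policy spending at most $Pk$ has ratio $\alpha>\sqrt\beta$, and choose $\eps$ with
$\alpha(1-\eps)>\sqrt\beta+\eps$. Its values in the two cases of Theorem~\ref{thm:two}
or~\ref{thm:one} are then separated by $\Omega(s_n)$. Its payoff has second moment $O(\ln n)$.
Running it on polynomially many simulated draws from the prior therefore estimates its value
to within one, which decides satisfiability with bounded error.
\end{proof}

\section{Limits of Adaptive Search}
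\label{sec:limits}

The first lemma is the only place where we have to analyze an arbitrary policy's use of
correlations. The set of well-explained candidates may depend on the observations; only its
size matters.

\begin{lemma}[Few explained candidates]\label{lem:list}
Let $\phi_1,\dots,\phi_n$ be standard normal variables, jointly Gaussian with the readings.
A policy takes boundedly many readings and names an index $J$. Let $I$ consist of these
readings and $\phi_J$. Suppose that $0<\eta\le1$ and that on every run at most $L$ indices
satisfy $1-\Var(\phi_i\mid I)\ge\eta$. Then
\begin{align}
 \E\phi_J^+&\le\sqrt{2\eta\ln(2n)}+\sqrt{2\ln(2L)},\label{eq:mean}\\
 \E(\phi_J-a-b)^+&\le ne^{-a^2/(2\eta)}+Le^{-b^2/2}\qquad(a,b\ge1).\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
Append $\phi_J$ to the run and pad it with null readings to a fixed length $T$. Let
$\mathcal F_t$ be generated by the seed and the first $t$ readings, and put
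$m_t(i)=\E[\phi_i\mid\mathcal F_t]$ and $v_t(i)=1-\Var(\phi_i\mid\mathcal F_t)$.
The sequence $v_t(i)$ is nondecreasing. It is also predictable, since $v_t(i)$ depends on which
reading is taken at time $t$ and not on its value. Given $\mathcal F_{t-1}$, the increment
$m_t(i)-m_{t-1}(i)$ is centered Gaussian with variance $v_t(i)-v_{t-1}(i)$.

Let $\tau_i$ be the first $t$ with $v_t(i)\ge\eta$, or $\infty$ if there is none, and define
\[
 X_i=\sum_{t\le T}\mathbf 1\{v_t(i)<\eta\}\bigl(m_t(i)-m_{t-1}(i)\bigr),\qquad Y_i=\phi_i-X_i.
\]
The conditional variances in $X_i$ sum to less than $\eta$, so
$\E e^{sX_i}\le e^{\eta s^2/2}$ for $s>0$. The event $\{\tau_i=t\}$ belongs to
$\mathcal F_{t-1}$. On it, $Y_i=\phi_i-m_{t-1}(i)$, which given $\mathcal F_{t-1}$ is centered
Gaussian with variance at most one. Hence
\[
 \E\sum_i\mathbf 1\{\tau_i\le T\}e^{sY_i}\le e^{s^2/2}\,\E\,\#\{i:\tau_i\le T\}\le Le^{s^2/2}.
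\]
Since $v_T(J)=1$, we have $\tau_J\le T$. Thus $\phi_J=X_J+Y_J$ with
$\E e^{sX_J}\le ne^{\eta s^2/2}$ and $\E e^{sY_J}\le Le^{s^2/2}$. For~\eqref{eq:mean}, apply
$\E Z^+\le s^{-1}\ln(1+\E e^{sZ})$ to each term and optimize $s$. For~\eqref{eq:tail}, use
$y^+\le e^{sy}$, valid for $s\ge1$, with $s=a/\eta$ and $s=b$ respectively.
\end{proof}

\begin{definition}[Evasive families]
Unit vectors $x_1,\dots,x_n$ are \emph{$(K,\eta,L)$-evasive} if, for every contraction $A$ with
$\tr A\le K$, at most $L$ indices satisfy $x_i^\top Ax_i\ge\eta$.
\end{definition}

For such a family, Lemma~\ref{lem:list} applies to $\phi_i=\ip{x_i}g$ whenever $\tr A_I\le K$
on every run. To establish evasiveness, we replace the continuum of contractions by spans of a
few members of the family.

\begin{lemma}[Greedy spanning]\label{lem:greedy}
Let $x_1,\dots,x_m$ be unit vectors, let $\Sigma=\frac1m\sum_ix_ix_i^\top$, and let $A$ be a
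contraction with $\tr A\le K$. Suppose that $\ip{x_i}g$ can be read, repeatedly, with independent
Gaussian noise of variance $\varsigma^2\ge0$. For every $t\ge1$, some fixed collection $I$ of $t$
such readings satisfies $\tr(A_I\Sigma)\ge\tr(A\Sigma)-(1+\varsigma^2)K/t$.
\end{lemma}
\begin{proof}
Given $I$, put $\Gamma=\Id-A_I$, $H=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and
$\delta=\tr(A\Sigma)-\tr(A_I\Sigma)$, and suppose $\delta>0$. Since $A\preceq\Id$,
\[
 \tr(AH)=\tr(A\Sigma)-\tr(A\Sigma^{1/2}A_I\Sigma^{1/2})\ge\delta.
\]
As $\|A\|_F^2\le K$, it follows that $\|H\|_F^2\ge\delta^2/K$. By the Gaussian update formula, a
reading at $x_i$ lowers $\delta$ by at least $x_i^\top\Gamma\Sigma\Gamma x_i/(1+\varsigma^2)$.
The average of these numerators is $\|H\|_F^2$. Some reading therefore lowers $\delta$ by at
least $\delta^2/K_1$, where $K_1=(1+\varsigma^2)K$. While $\delta$ stays positive, each such step
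raises $1/\delta$ by at least $1/K_1$. Further readings never increase $\delta$.
\end{proof}

\begin{lemma}[Random families]\label{lem:evasive}
Let $x_1,\dots,x_n$ be independent copies of a random unit vector $x$, and let
$K'=\lceil2K/\eta\rceil$. Suppose $\Prob(|Qx|^2\ge\eta/4)\le n^{-2}$ for every orthogonal
projection $Q$ of rank at most $K'$. Then the family is $(K,\eta,12K'/\eta)$-evasive with
probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Suppose a contraction of trace at most $K$ has $x_i^\top Ax_i\ge\eta$ on a set of more than
$12K'/\eta$ indices. Apply Lemma~\ref{lem:greedy} to that set with $\varsigma=0$. It gives $K'$
members, possibly repeated, such that the projection $Q$ onto their span has average
$|Qx_i|^2\ge\eta/2$ over the set. At least a fraction $\eta/4$ of the set then has
$|Qx_i|^2\ge\eta/4$. In particular, $2K'$ indices other than the chosen ones have this property.
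By independence and a union bound, the probability that such a configuration exists is at most
$n^{K'}n^{2K'}n^{-4K'}\le1/n$.
\end{proof}

All our reductions draw candidates of the following form.

\begin{lemma}[Signed block vectors]\label{lem:sign}
Split a Euclidean space into $B$ orthogonal blocks. Let $x=B^{-1/2}\sum_b\chi_be_b$, where $e_b$
is a random unit vector in block $b$, each $\chi_b$ is a uniform sign, and all are independent.
If $Q$ is an orthogonal projection with $\E|Qx|^2\le\eta/32$, then
$\Prob(|Qx|^2\ge\eta/4)\le e^{-B\eta/32}$.
\end{lemma}
\begin{proof}
Condition on the $e_b$. The matrix $H=(e_b^\top Qe_{b'})$ is a contraction, and
$B|Qx|^2=\chi^\top H\chi$. With $\xi$ an independent standard Gaussian vector,
\[
 \E e^{\chi^\top H\chi/4}=\E e^{\ip{\chi}{H^{1/2}\xi}/\sqrt2}\le\E e^{\xi^\top H\xi/4}
 =\det(\Id-H/2)^{-1/2}\le e^{\tr H/2}\le\prod_b(1+H_{bb}).
\]
Averaging over the independent $e_b$ gives $\E e^{B|Qx|^2/4}\le e^{B\,\E|Qx|^2}$. Markov's
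inequality completes the proof.
\end{proof}

For any unit vector $y$, Hoeffding's inequality over the signs gives
$\Prob(|\ip xy|\ge t)\le2e^{-Bt^2/2}$. If $B/\ln n\to\infty$, then $n$ independent vectors of
this form have pairwise inner products $o(1)$ with probability $1-o(1)$. On that event, the
Sudakov--Fernique comparison with independent variables gives
\begin{equation}\label{eq:max}
 \E\max_{i\in S}\ip{x_i}g=(1+o(1))\sqrt{2\ln|S|}\qquad\text{uniformly as }|S|\to\infty.
\end{equation}
In particular $M=(1+o(1))s_n$ when $f_i=\ip{x_i}g$.

\section{Hardness from Hidden Proxies}
\label{sec:two}

We construct readings that reveal $g$ completely when they are selected according to a
satisfying assignment, and reveal little of it when no such assignment exists. The number of
readings needed is linear in the dimension of $g$. This is what keeps the cost ratio bounded,
and it also lets us treat equal costs.

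\begin{lemma}[Proxy system]\label{lem:proxy}
Fix $P\ge1$ and $\zeta\in(0,1)$. There is a reduction that outputs a perfect square $d$, at least
the length of the formula, and $O(d)$ readings called proxies. They have variance $\Theta(1)$,
are jointly centered Gaussian with a standard $g\in\R^d$, have rational covariances, and satisfy:
\begin{itemize}
\item[] \textsc{yes}: some $2d$ proxies determine $g$;
\item[] \textsc{no}: $\tr A_I\le\zeta d$ for every set $I$ of at most $Pd$ proxies.
\end{itemize}
\end{lemma}
Appendix~\ref{app:proxy} gives the proof.

For both applications, fix $\eta\in(0,1)$ and put $\zeta=\eta^2/200$. Given a budget
$k=\Theta(d)$, let $n=\lfloor(k/\ln k)^{1/\beta}\rfloor$, and draw $x_1,\dots,x_n$ independently
and uniformly from $\{\pm d^{-1/2}\}^d$. A projection $Q$ of rank at most
$\lceil6\zeta d/\eta\rceil$ has $\E|Qx|^2=\tr Q/d\le\eta/32$. By Lemma~\ref{lem:sign} with $B=d$
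and Lemma~\ref{lem:evasive}, with probability $1-o(1)$ the estimate~\eqref{eq:max} holds and
\begin{equation}\label{eq:cube}
 x_1,\dots,x_n\text{ are }(3\zeta d,\eta,O(d))\text{-evasive}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\eta=\eps^2/4$ and apply Lemma~\ref{lem:proxy} with parameters $3P$ and $\zeta$. Set
$c=\zeta/(6P)$ and $k=\lceil2cd\rceil+1\le3cd$. Arm $i$ has terminal reading $f_i=\ip{x_i}g$.
Since $n/d\to\infty$, we can make the proxies the first readings of distinct arms. The other
first readings are independent noise. The relations~\eqref{eq:scale} hold.

In the \textsc{yes} case, buy $2d$ proxies that determine $g$, and complete the ladder of the arm
with the largest $f_i$. This costs at most $k$ and has value $M$.

In the \textsc{no} case, a budget of $Pk\le3Pcd=\zeta d/2$ buys at most $3Pd$ proxies and at most
$\zeta d$ terminal readings. Let $J$ index the best collected reading, or be arbitrary if there
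is none. With $f_J$ appended, every run has $\tr A_I\le2\zeta d+1\le3\zeta d$.
By~\eqref{eq:cube}, Lemma~\ref{lem:list} applies with $L=O(k)$ and gives
$V^\star(Pk)\le(\eps/2+\sqrt\beta+o(1))s_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
When all costs are equal, we make direct evaluations less informative instead of more expensive.
Choose a rational $\eta\in[\beta^{1/3}/2,\beta^{1/3}]$ and a rational square
$\gamma\in[\zeta/24,\zeta/6]$. Apply Lemma~\ref{lem:proxy} with parameters $3$ and $\zeta$, and
set $k=2d+1$. The pool consists of the main candidates
\[
 \sqrt\gamma\,\ip{x_i}g+\sqrt{1-\gamma}\,\xi_i\qquad(i\le n),
\]
with independent standard normal $\xi_i$, and of the proxies divided by $n$. It has at most
$k^{1/\beta}$ members. The scaled proxies contribute $O(d/n)=o(1)$ to the expected incumbent.

In the \textsc{yes} case, determine $g$ and evaluate the main candidate that maximizes
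$\ip{x_i}g$. By~\eqref{eq:max}, $V^\star(k)\ge(\sqrt\gamma-o(1))s_n$.

In the \textsc{no} case, note that $A_I$ depends only on the set $I$, so we may account for the
proxies first. They contribute at most $\zeta d$ to the trace. If the current covariance of $g$
is $\Gamma\preceq\Id$, a new main reading contributes
\[
 \frac{\gamma|\Gamma x_i|^2}{\gamma x_i^\top\Gamma x_i+1-\gamma}\le2\gamma.
\]
Let $J$ be the best evaluated main candidate, or arbitrary if there is none. With $\ip{x_J}g$
appended, the trace is at most $\zeta d+2\gamma k+1\le3\zeta d$. Lemma~\ref{lem:list} gives
$\E\ip{x_J}g^+\le(\sqrt\eta+\sqrt\beta+o(1))s_n$. Each $\xi_i$ is independent of the history
when candidate $i$ is selected. The largest evaluated $\xi_i^+$ therefore has expectation at most
$\sqrt{2\ln(2k)}=(\sqrt\beta+o(1))s_n$.

The \textsc{no} bound divided by the \textsc{yes} bound is thus
$\sqrt\eta+\sqrt\beta+\sqrt{\beta/\gamma}+o(1)$. Since $\gamma\ge\eta^2/4800$, this is at most an
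absolute constant times $\beta^{1/6}$. Simulation, as in Corollary~\ref{cor:threshold}, completes
the proof.
\end{proof}

\begin{remark}[Every budget, with unrestricted ladders]
If ladders may be long and cost ratios unbounded, a simpler reduction shows that
Theorem~\ref{thm:design} is sharp also for slowly growing $k$. It is NP-hard to distinguish set
systems that have a cover by $t$ sets from those with no cover by $2t$ sets \citep{lund1994}.
Let the $f_i$ and $z_{ie}$, for elements $e$, be independent standard normal variables, with each
$f_i$ costing one. For each set $S$, a noncollectable ladder with first cost $k/(2t)$ reveals all
$z_{ie}$ with $e\in S$. One more such ladder reveals all the sums $f_i/n+\sum_ez_{ie}$. The
stages not yet priced cost one in total. A cover by $t$ sets gives $V^\star(k)=M$ for $k\ge4$.
If no $2t$ sets cover, every run misses an element, so an unevaluated $f_i$ has explained variance
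at most $n^{-2}$. Lemma~\ref{lem:list} then gives $V^\star(k)\le\sqrt{2\ln(2k+2)}+o(1)$.
\end{remark}

\section{Hardness from Hidden Subspaces}
\label{sec:one}

For Theorem~\ref{thm:one} there are no proxies. The difficulty lies in deciding whether many of
the candidates share a low-dimensional subspace.

\begin{proposition}[Hidden subspace]\label{prop:subspace}
Assume SSEH and fix $\beta,\eps,\eta\in(0,1)$ and $P\ge1$. There is a reduction that outputs
rational unit vectors $x_1,\dots,x_n$ with pairwise inner products $o(1)$, and an integer $k_0$
with $n^\beta\ln n\le k_0=n^{\beta+o(1)}$, such that:
\begin{itemize}
\item[] \textsc{yes}: at least $n^{1-\eps}$ of the vectors lie in a subspace of dimension at most $k_0$;
\item[] \textsc{no}: the family is $(Pk_0,\eta,O(k_0))$-evasive.
\end{itemize}
\end{proposition}

\paragraph{The starting problem.}
Identify a weighted graph on $V$ with its reversible transition matrix $G$. Let $\mu$ be the
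stationary law proportional to the degrees, and put $e(S)=\sum_{u,v\in S}\mu(u)G(u,v)$.
\citet[Theorem~3.5]{rst2012} prove that, under SSEH, for all $q\in\mathbb N$ and
$\eps_0,\gamma>0$, the following cases are NP-hard to distinguish. In the first, there are $q$
disjoint sets of measure $1/q$, each with expansion at most $\eps_0+o(\eps_0)$. In the second,
$e(S)\le\Gamma_\rho(\mu(S))+\gamma$ for all $S$, where $\rho=1-\eps_0/2$ and $\Gamma_\rho(p)$ is
the probability that two $\rho$-correlated standard normal variables both lie in their upper
tail of mass $p$.

Hypercontractivity gives $\Gamma_\rho(p)\le p^{2/(1+\rho)}$. Fixing a small $\eps_0$, we obtain an
absolute constant $\kappa\in(0,1]$ such that, for all $q$ and $\gamma$, it is NP-hard under SSEH to
distinguish
\begin{align}
 \textsc{yes}:&\quad\text{some $S$ has }\mu(S)=1/q\text{ and }e(S)\ge\mu(S)/2;\label{eq:yes}\\
 \textsc{no}:&\quad e(S)\le\mu(S)^{1+\kappa}+\gamma\text{ for every }S.\label{eq:no}
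\end{align}
A \emph{walk} will mean a stationary trajectory of $G$ with $T$ vertices, where $T$ is the least
odd integer at least $\log_2q$.

\begin{lemma}[Walks rarely linger]\label{lem:walk}
Fix $\theta\in(0,1)$ and $\alpha>0$. For every sufficiently large $q$ there is $\gamma>0$ with the
following property. If \eqref{eq:no} holds and $\mu(U)\le q^{-1/2}$, then a walk visits $U$ more
than $\theta T$ times with probability at most $q^{-\alpha}$.
\end{lemma}
Appendix~\ref{app:walk} gives the proof.

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
\emph{1. Construction.}
Let $\theta=\eta/96$ and $\alpha=(1+21/\eps)/\theta$. Choose $q$ large enough for
Lemma~\ref{lem:walk} and for $5P/(q\eta\theta)\le q^{-1/2}$, and take the corresponding $\gamma$.
Map the formula to a graph satisfying \eqref{eq:yes} or~\eqref{eq:no}. Let $D$ be $q$ times the
larger of $|V|$ and the length of the formula, and set
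\[
 B=\lceil\ln D\rceil^2,\qquad n=\lfloor D^{1/\beta}\rfloor,\qquad k_0=\frac{2BD}q,\qquad
 r=\Bigl\lfloor\frac{\eps\ln n}{6\ln q}\Bigr\rfloor.
\]
The space has $B$ blocks. In each block, vertex $v$ owns $\lceil D\mu(v)\rceil$ coordinates.

To generate a vector, first draw $r$ independent walks. Then, independently for each block $b$,
choose one of the $rT$ visits uniformly, and let $e_b$ be a uniform coordinate vector owned by
the visited vertex in that block. Output $x=B^{-1/2}\sum_b\chi_be_b$ with independent uniform
signs. Generate $n$ vectors independently. Since $B/\ln n\to\infty$, the claims about inner
products and about $k_0$ hold.

\emph{2. The \textsc{yes} case.}
Let $G_S$ be the restriction of $G$ to the set $S$ of~\eqref{eq:yes}. It is self-adjoint on
$L^2(\mu)$, and $T-1$ is even. Jensen's inequality for the spectral measure shows that a walk stays
in $S$ with probability
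\[
 \ip{\mathbf 1_S}{G_S^{T-1}\mathbf 1_S}_\mu\ge\mu(S)\Bigl(\frac{e(S)}{\mu(S)}\Bigr)^{T-1}
 \ge\frac1{2q^2}\ge q^{-3}.
\]
All $r$ walks stay in $S$ with probability at least $q^{-3r}\ge n^{-\eps/2}$. By the Chernoff
bound, this happens for at least $n^{1-\eps}$ vectors with probability $1-o(1)$. Those vectors are
supported on the coordinates owned by $S$, of which there are at most $B(D/q+|V|)\le k_0$.

\emph{3. The \textsc{no} case.}
Fix an orthogonal projection $Q$ of rank at most $\lceil2Pk_0/\eta\rceil\le5PBD/(q\eta)$. Let
$\ell(v)\in[0,1]$ be the average diagonal entry of $Q$ over all coordinates owned by $v$. Then
\[
 \sum_v\mu(v)\ell(v)\le\frac{\tr Q}{BD}\le\frac{5P}{q\eta},
\]
so $U=\{v:\ell(v)\ge\theta\}$ has measure at most $q^{-1/2}$. Call a walk bad if it visits $U$ more
than $\theta T$ times. By Lemma~\ref{lem:walk}, the probability that more than $\theta r$ of the
walks are bad is at most
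\[
 2^rq^{-\alpha\theta r}\le q^{-21r/\eps}\le n^{-3}.
\]
Otherwise, at most a fraction $2\theta$ of all visits lie in $U$. Conditional on such walks,
$\E|Qx|^2$ is the average of $\ell$ over the visits, so it is at most $3\theta=\eta/32$.
Lemma~\ref{lem:sign} now gives $\Prob(|Qx|^2\ge\eta/4)\le n^{-3}+e^{-B\eta/32}\le n^{-2}$.
Lemma~\ref{lem:evasive} yields evasiveness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Apply Proposition~\ref{prop:subspace} with $\eta=\eps^2/4$ and with $3P$ in place of $P$. Put
$f_i=\ip{x_i}g$ and $k=k_0+1$.

In the \textsc{yes} case, evaluate a maximal linearly independent subset of the candidates in the
subspace. This determines all their values, and one more evaluation collects the best.
By~\eqref{eq:max}, the value is at least $(\sqrt{1-\eps}-o(1))s_n\ge(1-\eps)s_n$.

In the \textsc{no} case, any $Pk+1$ readings that are jointly Gaussian with $g$ have
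$\tr A_I\le Pk+1\le3Pk_0$. Lemma~\ref{lem:list} applies with $L=O(k)$ and bounds the value by
$(\eps/2+\sqrt\beta+o(1))s_n$.
\end{proof}

\paragraph{Noise and standard kernels.}
The hardness does not depend on exact readings or on a specially designed kernel. Consider a
centered Gaussian process $F$ of unit variance, with a pool of $n$ points in Euclidean space given
as input. A policy makes $k$ evaluations, with repetition allowed and with independent Gaussian
noise. It then names a pool point $u$ and is paid $F(u)^+$.

\begin{corollary}[Squared-exponential and Mat\'ern priors]\label{cor:kernel}
Fix the noise variance, and fix a squared-exponential kernel or a Mat\'ern kernel of smoothness
$\nu>1$. Let the dimension be part of the input. Under SSEH and $\NPBPP$, the supremum of the
ratios of efficient policies at exponent $\beta$ is $\sqrt\beta$.
\end{corollary}
\begin{proof}
For the guarantee, use a prior-sampling design of size $n^{\beta-o(1)}$ and repeat each evaluation
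$\lceil\ln n\rceil^2$ times. The largest estimation error has expectation $o(1)$, while
$M\ge1/\sqrt{2\pi}$.

For the lower bound, these processes are isotropic and mean-square differentiable. Write
$\nabla F(0)=ag$, where $g$ is standard Gaussian and $a>0$ does not depend on the dimension. For a
sufficiently small rational constant $h>0$ and every unit vector $x$,
\[
 F(hx)=F(0)+ha\bigl(\ip xg+R_x\bigr),\qquad\Var R_x\le\eps^2.
\]
The required $h$ depends only on the restriction of $F$ to a line, and hence not on the dimension.
Use the pool $hx_1,\dots,hx_n$ from Proposition~\ref{prop:subspace}, with $\eta=\eps^2/4$. We have
$\E|F(0)|\le1$ and $\E\max_i|R_{x_i}|\le(\eps+o(1))s_n$.

In the \textsc{yes} case, $n^{1-\eps}$ of the variables $F(hx_i)$ lie within $L^2$ distance
$ha\eps$ of a space of dimension at most $k_0+1$. Apply Lemma~\ref{lem:greedy} to these unit
vectors, with $A$ the projection onto that space. It gives a design of $k=C_1k_0$ noisy
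evaluations after which their average posterior variance is at most $2(ha\eps)^2$. The integer
$C_1$ depends only on $h,a,\eps$ and the noise. At least half of these variables then have posterior
standard deviation at most $2ha\eps$. Naming the one with the largest posterior mean loses at most
$2ha\eps s_n$ against their expected maximum. By~\eqref{eq:max}, the value is at least
$ha(1-4\eps-o(1))s_n$.

In the \textsc{no} case, with $P=2C_1$, Lemma~\ref{lem:list} applies to $\phi_i=\ip{x_i}g$. Every
policy therefore has value at most $ha(\sqrt\beta+2\eps)s_n$. Since $\eps$ is arbitrary, simulation
as in Corollary~\ref{cor:threshold} completes the proof.
\end{proof}

\section{Costs and Stopping}
\label{sec:stop}

We now turn to the objective of \citet{weitzman1979} and \citet{vu2026}. There is no budget, and
each unit of cost has price $\lambda$. Let $U^\star(q_0)$ be the supremum of the expected final
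incumbent minus $\lambda$ times the total cost.

\begin{corollary}[Net utility and the stopping decision]\label{cor:stop}
Take the instances of Theorem~\ref{thm:two} or Theorem~\ref{thm:one} with $P=3/\eps$, and let
$\lambda=\eps s_n/k\le n^{-\beta}$. In the \textsc{yes} case, $U^\star(q_0)\ge(1-2\eps)s_n$ for
every $q_0\ge0$. In the \textsc{no} case:
\begin{enumerate}
\item[(i)] $U^\star(0)\le(\sqrt\beta+\eps)s_n+o(1)$;
\item[(ii)] for $q_0=(\sqrt{2\beta}+\eps)s_n$, stopping at once is the only optimal first action.
\end{enumerate}
\end{corollary}
\begin{proof}
In the \textsc{yes} case, the policy with budget $k$ pays at most $\eps s_n$.

In the \textsc{no} case, consider a policy that advances at least once. Truncate it just before its
cost would exceed $Pk$, and let $J$ index the best reading collected by then, or be arbitrary if
there is none. Let $c_{\min}$ be the smallest stage cost, a positive constant. On every run, the net
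utility of the original policy is at most
\begin{equation}\label{eq:net}
 q_0+(f_J-q_0)^+-\lambda c_{\min}+(\max_if_i-2s_n)^+.
\end{equation}
This is immediate if the cost stays within $Pk$. Otherwise the policy pays more than $3s_n$, its
incumbent is at most $q_0+2s_n+(\max_if_i-2s_n)^+$, and $\lambda c_{\min}\le s_n$. The last term
of~\eqref{eq:net} has expectation at most $ne^{-2s_n^2}=n^{-3}$. The bound on $\E f_J^+$ from the
proof of the relevant theorem gives (i).

For (ii), both proofs verify the hypothesis of Lemma~\ref{lem:list} with $\eta=\eps^2/4$ and
$L=O(k)$. Apply~\eqref{eq:tail} with $a=\eps s_n/\sqrt2$ and $b=(\sqrt{2\beta}+\eps/4)s_n$, so that
$a+b\le q_0$. It gives
\[
 \E(f_J-q_0)^+\le n^{-1}+n^{-\beta-\eps^2/16+o(1)}.
\]
Since $\lambda c_{\min}=n^{-\beta-o(1)}$, the expectation of~\eqref{eq:net} is strictly below $q_0$.
\end{proof}

Conversely, suppose $\lambda\le\sigma n^{-\beta}$ and $q_0=0$. The prior-sampling design of size
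$\lfloor n^\beta/\ln n\rfloor$ pays $o(\sigma)=o(M)$, so its net utility is at least
$(\sqrt\beta-o(1))M$. Thus $\sqrt\beta$ is also the threshold for net utility at these prices, under
the assumptions of Corollary~\ref{cor:threshold}. For independent candidates the reservation index
is exactly optimal. Under SSEH, pairwise correlations of size $o(1)$ already reduce the guarantee
of every efficient rule to that of a nonadaptive design.

For small $\beta$ and $\eps$, part (ii) shows that it is hard to distinguish instances on which
stopping is uniquely optimal from instances on which it keeps an arbitrarily small fraction of the
optimal net utility.

\section{Conclusion}

For centered Gaussian priors, polynomial-time search with $n^\beta$ evaluations can guarantee a
fraction $\sqrt\beta$ of the Bayes-optimal value and no more. The bound applies to every efficient
policy, including any polynomial-time implementation of the recomputed staged index. A better
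guarantee for an acquisition rule must therefore use more than Gaussianity. In high dimension, and
under SSEH, even a standard smooth kernel is not enough.

The exact single-fidelity threshold rests on SSEH. From $\NPBPP$ alone we locate it only between
$\sqrt\beta$ and $O(\beta^{1/6})$. The lower bounds are asymptotic worst-case statements, and the
pools in Corollary~\ref{cor:kernel} have dimension $n^{\beta+o(1)}$, so they say nothing about
low-dimensional domains. The multiplier $P$ is fixed before the instance is built; we do not rule
out matching the optimum with a budget larger by a growing factor. Finally,
Theorem~\ref{thm:design} uses a centered prior and $q_0=0$. Corollary~\ref{cor:stop} shows that, for
a general incumbent, the net gain over stopping cannot be efficiently approximated within any
constant factor.

\begin{thebibliography}{99}
\small
\bibitem[Ahlswede and G\'acs(1976)]{ahlswede1976}
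R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov
operator. \emph{Annals of Probability}, 4, 1976.
\bibitem[Arora et~al.(1997)]{arora1997}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes,
and systems of linear equations. \emph{Journal of Computer and System Sciences}, 54, 1997.
\bibitem[Arora et~al.(1998)]{almss1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of
approximation problems. \emph{Journal of the ACM}, 45, 1998.
\bibitem[Astudillo et~al.(2021)]{astudillo2021}
R.~Astudillo, D.~Jiang, M.~Balandat, E.~Bakshy, and P.~Frazier. Multi-step budgeted Bayesian
optimization with unknown evaluation costs. In \emph{NeurIPS}, 2021.
\bibitem[Berman and Schnitger(1992)]{berman1992}
P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem.
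\emph{Information and Computation}, 96, 1992.
\bibitem[Chawla et~al.(2020)]{chawla2020}
S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos, and R.~Zhang. Pandora's box with correlations:
Learning and approximation. In \emph{FOCS}, 2020.
\bibitem[De et~al.(2024)]{de2024}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~Servedio. Sparsifying suprema of Gaussian processes.
arXiv:2411.14664, 2024.
\bibitem[Feige(1998)]{feige1998}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.
\bibitem[Foster et~al.(2015)]{foster2015}
D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015.
\bibitem[Frieze et~al.(2004)]{frieze2004}
A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank
approximations. \emph{Journal of the ACM}, 51, 2004.
\bibitem[Golovin and Krause(2011)]{golovin2011}
D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and
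stochastic optimization. \emph{Journal of Artificial Intelligence Research}, 42, 2011.
\bibitem[Hardt and Moitra(2013)]{hardt2013}
M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.
\bibitem[Jiang et~al.(2017)]{jiang2017}
S.~Jiang, G.~Malkomes, G.~Converse, A.~Shofner, B.~Moseley, and R.~Garnett. Efficient nonmyopic
active search. In \emph{ICML}, 2017.
\bibitem[Karchmer and Wigderson(1993)]{karchmer1993}
M.~Karchmer and A.~Wigderson. On span programs. In \emph{Structure in Complexity Theory}, 1993.
\bibitem[Ko et~al.(1995)]{ko1995}
C.-W.~Ko, J.~Lee, and M.~Queyranne. An exact algorithm for maximum entropy sampling.
\emph{Operations Research}, 43, 1995.
\bibitem[Lund and Yannakakis(1994)]{lund1994}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems.
\emph{Journal of the ACM}, 41, 1994.
\bibitem[Manurangsi(2017)]{manurangsi2017}
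P.~Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum
$k$-cut from the small set expansion hypothesis. In \emph{ICALP}, 2017.
\bibitem[Nadimpalli(2026)]{nadimpalli2026}
S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.
\bibitem[Nelson(1973)]{nelson1973}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12, 1973.
\bibitem[Nguyen et~al.(2021)]{nguyen2021}
Q.~Nguyen, A.~Modiri, and R.~Garnett. Nonmyopic multifidelity active search. In \emph{ICML}, 2021.
\bibitem[Raghavendra and Steurer(2010)]{rs2010}
P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC}, 2010.
\bibitem[Raghavendra et~al.(2012)]{rst2012}
P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. In \emph{CCC},
2012. Numbering follows arXiv:1011.2586.
\bibitem[Raz(1998)]{raz1998}
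R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.
\bibitem[Thompson(1933)]{thompson1933}
W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the
evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem[Vu et~al.(2026)]{vu2026}
L.~Vu, J.~B.~Choi, B.~Ravindran, and Z.~Fu. The staged Pandora's box: Reservation indices for
multi-fidelity Bayesian optimization. arXiv:2611.02722, 2026.
\bibitem[Weitzman(1979)]{weitzman1979}
M.~L.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47, 1979.
\bibitem[Wyner(1975)]{wyner1975}
A.~D.~Wyner. The common information of two dependent random variables.
\emph{IEEE Transactions on Information Theory}, 21, 1975.
\bibitem[Xie et~al.(2024)]{xie2024}
Q.~Xie, R.~Astudillo, P.~Frazier, Z.~Scully, and A.~Terenin. Cost-aware Bayesian optimization via
the Pandora's box Gittins index. In \emph{NeurIPS}, 2024.
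\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:proxy}}
\label{app:proxy}

We use the following consequence of the PCP and parallel repetition theorems
\citep{almss1998,raz1998,feige1998}. For every $\delta>0$ there is a finite alphabet $\Omega$ such
that, for binary constraints on the edges of a biregular bipartite graph, it is NP-hard to
distinguish satisfiable instances from those in which every labeling satisfies at most a fraction
$\delta$ of the edges. Take $\delta=1/(256P^2)$. Cloning the vertices uniformly on each side
equalizes the two sides without changing the value, so we may assume that the graph is regular.
Taking disjoint copies, we may also assume that its number $d$ of vertices is a perfect square and
at least the length of the formula.

\paragraph{Construction.}
A \emph{pad} is a pair $p=(v,a)$ of a vertex and a label. Each pad has an independent standard
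normal variable $z_p$, independent also of $g$. Let $\Delta=\lceil3(|\Omega|+2)/\zeta\rceil$. For
each $j\le d$, \emph{test $j$} consists of $\Delta$ independent uniform edges.

Proxies correspond to \emph{rows}, each with a support consisting of pads. For each pad $p$ there
is a row with support $\{p\}$. For each test $j$, and each way of choosing a satisfying label pair
for every one of its edges, there is a row supported on the at most $2\Delta$ pads so named. The
proxy of row $r$ is
\[
 y_r=\sum_{p\in\operatorname{supp}r}c_{rp}z_p+
 \begin{cases}hg_j&\text{if $r$ belongs to test $j$,}\\0&\text{otherwise.}\end{cases}
\]
The coefficients $c_{rp}$ are independent and uniform on $[1,2]$; they are rounded in Step 2. The
rational constant $h\in(0,1]$ is chosen in Step 3. The number $R$ of coefficients satisfies
$d\le R=O(d)$.

\paragraph{The \textsc{yes} case.}
Read the $d$ pads of a satisfying labeling and, for each test, the row given by that labeling.
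Subtracting the known pads reveals every $g_j$.

\paragraph{The \textsc{no} case.}
\emph{1. Few pads cover few tests.}
Fix a set $Z$ of at most $Pd$ pads. Say that $Z$ covers an edge if it contains both pads of a
satisfying pair, and covers a test if it covers all its edges. At most $d/8$ vertices have more than
$8P$ pads in $Z$. By regularity, they meet at most a quarter of the edges. Give every other vertex a
uniform label among its pads in $Z$, if it has any. Each covered edge between two such vertices is
then satisfied with probability at least $1/(64P^2)$. These edges therefore form a fraction at most
$64P^2\delta=1/4$.

Thus $Z$ covers at most half of the edges, and it covers each test independently with probability at
most $2^{-\Delta}$. The probability that some such $Z$ covers more than $\zeta d/3$ tests is at most
$2^{|\Omega|d}\,2^d\,2^{-\Delta\zeta d/3}\le2^{-d}$. Assume that this does not happen.

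\emph{2. Matched submatrices have few small singular values.}
A \emph{matching} assigns to each of some $m$ rows a distinct pad in its support. It defines an
$m\times m$ submatrix $C$ of the coefficient matrix, with independent uniform diagonal entries.
There are at most $2^R$ matchings.

If $\xi$ is uniform on $[1,2]$ and $a\ne0$, then $\E|a\xi+b|^{-1/2}\le3|a|^{-1/2}$. The determinant
of $C$ is affine in the last diagonal entry, with the preceding principal minor as its coefficient.
Induction gives $\E|\det C|^{-1/2}\le3^m\le3^R$. By Markov's inequality and a union bound, with
probability at least $1-2^{-R}$ every matching has $|\det C|\ge144^{-R}$.

Let $0<\tau<1/2$, and suppose that $u$ singular values of $C$ are below $2\tau$. Using
$s\le e^{s^2/2}$ for the others, and $\|C\|_F^2\le4R$, we get $144^{-R}\le(2\tau)^ue^{2R}$. Hence
$u\le7R/\ln(1/(2\tau))$, which is at most $\zeta d/3$ for a sufficiently small constant $\tau$.
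Round each coefficient to a rational number with error at most $\tau/R$. This moves each singular
value by at most $\tau$. After rounding, every matched submatrix has at most $\zeta d/3$ singular
values below $\tau$.

\emph{3. Few proxies explain little.}
Let $I$ be any set of at most $Pd$ rows. Choose a set $Z$ of pads maximizing
\[
 \#\{r\in I:\operatorname{supp}r\subseteq Z\}-|Z|.
\]
Comparison with the empty set gives $|Z|\le Pd$. Let $I'$ be the rows of $I$ not supported in $Z$.
Every subset of $I'$ meets at least as many pads outside $Z$ as it has rows; otherwise, adding those
pads would improve $Z$. By Hall's theorem, $I'$ has a matching into pads outside $Z$.

Let $\mathcal T$ be the set of tests covered by $Z$. In addition to $I$, reveal $g_j$ for
$j\in\mathcal T$ and all unmatched pads. This can only increase the explained trace. The revealed
coordinates contribute $|\mathcal T|\le\zeta d/3$ to it, by Step 1. Rows supported in $Z$ now carry
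no further information. After subtracting known terms, the rows of $I'$ read
\[
 y=hEg'+Cz'.
\]
Here $g'$ consists of the unrevealed coordinates, $z'$ consists of the matched pads, $C$ is a matched
submatrix, and each row of $E$ is zero or a coordinate vector.

Express $y$ in a basis of left singular vectors of $C$. The components with singular value at least
$\tau$ have the form $y_1=hE_1g'+C_1z'$, where $\|E_1\|_F^2\le Pd$ and
$\Cov(y_1)\succeq C_1C_1^\top\succeq\tau^2\Id$. They explain trace
\[
 h^2\tr\bigl(E_1^\top\Cov(y_1)^{-1}E_1\bigr)\le h^2Pd/\tau^2\le\zeta d/3,
\]
provided that $h^2\le\zeta\tau^2/(3P)$. By Step 2 there are at most $\zeta d/3$ other components, and
each adds at most one. Altogether, $\tr A_I\le\zeta d$.\qed

\section{Proof of Lemma~\ref{lem:walk}}
\label{app:walk}

Put $\delta=2q^{-1/4}$ and $\psi=2(2\delta)^\kappa$, and require $\gamma\le\psi\delta/2$. All
operator norms are on $L^2(\mu)$.

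\emph{1. Remove an exceptional set.}
The additive error in~\eqref{eq:no} permits tiny sets that do not expand. Let $X$ be
inclusion-maximal among the sets with $\mu(X)\le2\delta$ and $e(X)\ge\psi\mu(X)$; the empty set
qualifies. By~\eqref{eq:no}, $\psi\mu(X)\le\psi\mu(X)/2+\gamma$, so
$\mu(X)\le2\gamma/\psi\le\delta$. Every nonempty $S$ disjoint from $X$ with $\mu(S)\le\delta$ then
has $e(S)<\psi\mu(S)$, because otherwise $X\cup S$ would contradict maximality.

\emph{2. Bound one step into $U$.}
If a kernel satisfies $0\le N\le G$ entrywise and has row sums at most $w$, then
$\|N\|\le\sqrt w$. Indeed, $(N\phi)^2\le w\,G(\phi^2)$ pointwise, and $\mu$ is stationary.

Let $W=\bigl(U\cup\{v:G(v,U)\ge q^{-1/4}\}\bigr)\setminus X$. Stationarity and Markov's inequality
give $\mu(W)\le q^{-1/2}+q^{-1/4}\le\delta$. By Step 1, every nonempty $S\subseteq W$ contains a
vertex $v$ with $G(v,S)<\psi$. Removing such vertices one at a time orders $W$ so that each vertex
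sends probability less than $\psi$ to itself and later vertices. Let $N$ be this forward part of
$G$. By reversibility, the restriction of $G$ to $W\times W$ is entrywise at most $N+N^*$, so its
norm is at most $2\sqrt\psi$.

Let $G'$ be $G$ with the rows and columns of $X$ set to zero, and let $\Pi$ be multiplication by
$\mathbf 1_U$. The rows of $G'\Pi$ outside $W$ have sums at most $q^{-1/4}$, and its nonzero columns
lie in $W$. Hence
\[
 \|G'\Pi\|\le2\sqrt\psi+q^{-1/8}\le7q^{-\kappa/8}=:\omega.
\]

\emph{3. Count visits.}
Take $q$ large enough that $\omega<1$. For fixed times $t_1<\dots<t_m$, the probability that a walk
avoids $X$ and is in $U$ at these times is at most
\[
 \ip{\mathbf 1}{(G')^{t_2-t_1}\Pi\cdots(G')^{t_m-t_{m-1}}\Pi\,\mathbf 1}_\mu\le\omega^{m-1},
\]
since $\|G'\|\le1$. A walk meets $X$ with probability at most $T\mu(X)$. The probability of more
than $\theta T$ visits to $U$ is therefore at most
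\[
 2^T\omega^{\theta T-1}+2T\gamma/\psi.
\]
We have $2^T\le4q$, and $T\to\infty$ with $q$. The first term is thus at most $q^{-\alpha}/2$ for all
large $q$. For each such $q$, a sufficiently small $\gamma$ makes the second term at most
$q^{-\alpha}/2$.\qed

\end{document}
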